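# Arbitrarily slow convergence of a primal interior-point method with dog-leg steps on a linear program in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lukšan, Stuchlý and Vlček proved global convergence of a primal interior-point method with dog-leg steps. We show that no rate can be added to their theorem, even for one fixed nondegenerate linear program with two variables and two constraints. We use exact arithmetic, Powell's dog-leg, and a radius that is halved or doubled at thresholds on either side of 2/3. Suppose that the barrier parameter has no lower bound. Then, for every positive sequence $r_k\to0$, there are a starting point and an initial barrier parameter for which the least error after $k$ iterations is at least $r_k$ infinitely often. If these initial data are random, with a density bounded below near a suitable central point, the expected number of iterations needed to reach a fixed accuracy is infinite. Both Lagrange multipliers can be arbitrarily close to one, and this value is a threshold. If a linear program has a square nonsingular constraint matrix and all multipliers are at least one, runs started near the central path with a sufficiently large radius meet tolerance $\varepsilon$ in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations.

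**Keywords:** Interior-point methods, penalty-barrier functions, trust-region methods, dog-leg step, linear programming, lower bounds.

## 1 Introduction

Consider the linear program in $x=(\xi,\eta)\in R^2$:

$$\text{Minimize}\quad f(x)=-\frac{\epsilon\xi}{5}-\eta\quad\text{subject to}\quad c_1(x)=\epsilon\xi\le0,\quad c_2(x)=\frac{\eta-\kappa\epsilon\xi}{u_2}\le0, \tag{1}$$

where $\kappa=4/5-\epsilon^3$. With $u_1=1-\epsilon^3$, one has $f=-u_1c_1-u_2c_2$. Thus $x=0$ is the unique solution, the constraint gradients are independent, and $u_1,u_2>0$ are the Lagrange multipliers.

We apply to (1) the method of Lukšan, Stuchlý and Vlček [7], restated below as Algorithm 1. It takes trust-region steps on the function

$$B(x;\mu)=\min_{s>0}\Big\{f(x)-\mu\sum_{i=1}^m\log s_i+\frac1{2\mu}\sum_{i=1}^m(c_i(x)+s_i)^2\Big\} \tag{2}$$

and replaces $\mu$ by the squared gradient norm when that norm is small. Two assumptions are made.

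**Assumption 1.** Arithmetic is exact. The step is Powell's dog-leg [9], which is the choice $\theta=1$ in Algorithm A of [7]. The radius factors are $1/2$ and $2$, and the thresholds satisfy $0<\underline\rho<2/3<\overline\rho<1$. The parameters $0<\tau<1$ and $0<\Delta_1\le\overline\Delta$ are arbitrary and fixed.

**Assumption 2.** In (1), $0<u_2<1$ is arbitrary, and $\epsilon>0$ is fixed and sufficiently small, depending only on $u_2$, $\underline\rho$ and $\overline\rho$.

It is proved in [7] that, under boundedness and regularity assumptions, some cluster point of the iterates is a KKT point. We show that on problem (1) the convergence can be slower than any prescribed rate. Only the initial data $(x_1,\mu_1)$ depend on that rate.

The mechanism is as follows. An iterate very near the central path causes a very large reduction of $\mu$. The method is then caught in a stable cycle of five iterations, which advances along an edge of the feasible set by only $O(\mu)$. The cycle can end as near to the central path as we wish, so the process can be repeated indefinitely.

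Several negative results on related methods are known. Wächter and Biegler [10] gave a nonlinear problem on which a class of interior-point methods fails, and Yuan [13] constructed nonstationary cluster points of a trust-region method. The lower bounds for Newton-type steps in [4] and [6] use specially constructed nonconvex functions. Those for path-following methods in [1] and [2] use linear programs of growing dimension. The poor quality of the primal Newton step after a barrier update is studied in [11] and [12]. On the positive side, a regularized Newton barrier method has complexity $\tilde O(\varepsilon^{-2/3})$ on smooth convex problems [5]. We know of no earlier example in which a globally convergent interior-point method has no rate at all on a fixed linear program. The view of such a method as a dynamical system appears in [3] and [8]. The invariant cones and the nested choice of initial data used below are standard devices of dynamics.

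Section 2 recalls the method. Section 3 constructs the cycle and shows how it is entered and left. The lower bounds are proved in Section 4, and Section 5 treats multipliers not less than one.

## 2 Description of the method

In this section, $c(x)=A^Tx$ with a nonsingular $m\times m$ matrix $A$, and $f=-u^Tc$ with $u>0$. Put

$$\psi(t)=\frac{t+\sqrt{t^2+4}}2,\qquad \phi(t)=\frac{\psi(t)^2}2+\log\psi(t).$$

Then $t=\psi-1/\psi$, $\phi'=\psi$, and $\psi'=\psi^2/(1+\psi^2)$ is increasing. Moreover,

$$\psi(t)=t+\psi(-t),\qquad \psi(t)=\frac{2}{|t|\,(1+\sqrt{1+4t^{-2}})}\quad\text{if } t<0. \tag{3}$$

In particular, $\psi(t)\le\min(1,1/|t|)$ and $\psi'(t)\le t^{-2}$ for $t<0$.

**Lemma 1.** *Let $z=x/\mu$ and $t=c(z)$. Then $B(x;\mu)=\mu b(z)-m\mu\log\mu$, where $b(z)=\sum_i(\phi(t_i)-u_it_i)$. The Hessian of $B$ is positive definite, and its minimizer $x(\mu)$ is given by $t_i^*=u_i-1/u_i$. The Newton step leads to*

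$$t_i^+=t_i^*+\frac1{u_i}\Big(1-\frac{u_i}{\psi(t_i)}\Big)^2. \tag{4}$$

**Proof.** The minimum in (2) is attained at $s_i=\mu/\psi(t_i)$, which gives the formula for $B$. Its gradient is $g=A(\psi(t)-u)$. The Newton step is $t_i^+=t_i-(\psi(t_i)-u_i)/\psi'(t_i)$. Substituting $t=\psi-1/\psi$ and $1/\psi'=1+\psi^{-2}$, we obtain (4). □

The curve $x(\mu)$ is the central path. For a linear program, the difference approximation of the Hessian $H$ used in [7] is exact, and its factorization needs no modification. The method therefore takes the following form.

**Algorithm 1.**

**Data:** The parameters of Assumption 1, tolerances $\underline\mu,\underline g\ge0$, and initial data $(x_1,\mu_1)$. The following steps are repeated for $k=1,2,\dots$.

**Step 1:** *Termination.* Compute $g=\nabla B(x_k;\mu_k)$. Stop if $\mu_k\le\underline\mu$ and $\|g\|\le\underline g$.

**Step 2:** *Direction.* Let $d_C=-(g^Tg/g^THg)g$ and $d_N=-H^{-1}g$. If $\|d_C\|\ge\Delta_k$, take the *gradient step* $d=-\Delta_kg/\|g\|$. Otherwise take $d=d_N$ if $\|d_N\|\le\Delta_k$, and the point of $[d_C,d_N]$ with norm $\Delta_k$ if not.

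**Step 3:** *Acceptance.* Let $Q=g^Td+d^THd/2$ and $\rho=(B(x_k+d;\mu_k)-B(x_k;\mu_k))/Q$. Set $x_{k+1}=x_k+d$ if $\rho>0$, and $x_{k+1}=x_k$ otherwise.

**Step 4:** *Radius.* Set $\Delta_{k+1}=\Delta_k/2$ if $\rho<\underline\rho$, $\Delta_{k+1}=\min(2\Delta_k,\overline\Delta)$ if $\rho>\overline\rho$, and $\Delta_{k+1}=\Delta_k$ otherwise.

**Step 5:** *Barrier parameter.* If $\rho\ge\underline\rho$ and $\|g\|^2\le\tau\mu_k$, set $\mu_{k+1}=\max(\underline\mu,\|g\|^2)$. Otherwise keep $\mu_k$.

Step 5 uses the gradient at $x_k$, as does the proof of Lemma 5 in [7]. For fixed $\mu$, the algorithm is the same as the one applied to $b$ with radius $\Delta/\mu$. From now on, $d$ and $Q$ refer to this scaled problem.

The convergence theory of [7] also requires $f$ to be bounded below. All iterates and trial points in our runs lie in a bounded set, so this can be arranged by changing $f$ outside a large ball.

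## 3 Details of the construction

We now consider problem (1) under Assumptions 1 and 2. In this section, $O(\cdot)$ and $o(1)$ refer to $\epsilon\to0$ and are uniform in all other variables. We suppose that $\mu<1/4$ and that the bound $\overline\Delta$ does not restrict the radius. Both conditions will be checked in Section 4.

Introduce the variables

$$h=\epsilon^2t_1,\qquad w=\epsilon^4u_2t_2,\qquad S=\epsilon^4\Delta/\mu,$$

and put $\gamma=1-u_2^2$. On the central path, $t_1^*=-2\epsilon^3+O(\epsilon^6)$, $h^*=\epsilon^2t_1^*$ and $w^*=-\gamma\epsilon^4$. The gradient is $g=(\epsilon p,-q)$, where

$$p=\psi(t_1)-\frac15-\frac{\kappa\psi(t_2)}{u_2},\qquad q=1-\frac{\psi(t_2)}{u_2}.$$

With $v_1=\psi'(t_1)$, $v_2=\psi'(t_2)/u_2^2$ and $r=(u_1-\psi(t_1))/v_1$, we have

$$d_C=-\lambda g,\qquad \lambda=\frac{\epsilon^2p^2+q^2}{\epsilon^4p^2v_1+v_2(q+\kappa\epsilon^2p)^2},\qquad d_N=\Big(\frac r\epsilon,\ \frac q{v_2}+\kappa r\Big). \tag{5}$$

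A gradient step gives

$$h^+=h-\frac{Sp}{\|g\|},\qquad w^+=w+\frac{S(q+\kappa\epsilon^2p)}{\|g\|}. \tag{6}$$

All steps in this section start at points with $w\le-30$. There $\|g\|\ge q>1/2$, so $\mu$ is not updated.

If $h\le-2$ and $w\le10h$, then $v_1\le\epsilon^4/h^2$ and $v_2\le\epsilon^8/w^2$, and hence

$$p=-\tfrac15+O(\epsilon^2/|h|),\qquad q=1+O(\epsilon^4/|h|),\qquad \lambda\ge\epsilon^{-8}h^2. \tag{7}$$

We also need a test for rejection. The function $\phi$ is increasing, and $\phi(t)-\phi(0)\ge t^2/2$ for $t>0$. So a step with $h<0<h^+$ and $w^+\ge w$ increases $\epsilon^4b$ by at least $(h^+)^2/2-\|\nabla f\|S$. Such a step is rejected if

$$(h^+)^2\ge2\|\nabla f\|S,\qquad\text{where } \|\nabla f\|=1+O(\epsilon^2). \tag{8}$$

**Lemma 2.** *Let $w\le-30$, $30\le S\le80$ and $\chi(t)=1/((\psi(t)-1/5)\psi'(t))$. In each of the following cases, the trial point has $w^+=w+S+O(\epsilon^2)$.*

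*(a) If $|t_1|\le1/10$, then $h^+=-\chi(t_1)+O(\epsilon^2)$ and $\rho\ge1-o(1)$.*

*(b) If $-3\le h\le-2$, then $h^+=h+S/5+O(\epsilon^2)$ and $\rho=1-(h+S/5)^2/(2S)+o(1)$.*

*(c) If $4\le h\le6$, then $t_1^+=1/5-1/h+O(\epsilon^2)$ and $\rho=1+o(1)$.*

*The assertions on $\rho$ require $w^+\le0$. The terms $O(\epsilon^2)$ have first derivatives $O(\epsilon^2)$ with respect to $w$, $S$ and the displayed starting coordinate.*

**Proof.** Every term $O(\epsilon^j)$ in the computation of the trial point is $\epsilon^j$ times a smooth function of $\epsilon$, $1/w$, $S$ and the starting coordinate. These variables range over a compact set which includes $\epsilon=0$ and $1/w=0$. This follows from (3), because all normalized denominators and radicands stay away from zero. The estimates can therefore be differentiated. Note that $\psi(t_2)=O(\epsilon^4)$ and $v_2=O(\epsilon^8)$.

In case (b), the step is a gradient step by (7), and (6) gives the trial point.

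In case (a), (5) gives $\epsilon^4\lambda=1/(p^2v_1)+O(\epsilon^2)<4$. The step $d_C$ changes $h$ by $-\epsilon^4\lambda p=-\chi(t_1)+O(\epsilon^2)$.

In case (c), $p=t_1-1/5+O(\epsilon^2)$ and $v_1=1+O(\epsilon^4)$, so $\epsilon^2\lambda=1+\epsilon^2/(\epsilon^2p)^2+O(\epsilon^4)$. The step $d_C$ changes $t_1$ by $-\epsilon^2\lambda p=-p-1/h+O(\epsilon^2)$.

In both (a) and (c), $\epsilon^4d_C=(O(\epsilon),a)$ with $0<a<4$, and $r=O(\epsilon^{-2})$. Thus

$$e=v_2(d_N-d_C)=(O(\epsilon^5),\,1+O(\epsilon^4)),$$

and $d_N$ lies outside the trust region. So $\epsilon^4d=\epsilon^4d_C+\alpha e$, where $\alpha$ is the positive root of $\|\epsilon^4d\|=S$. This root is simple and bounded. The second leg changes $t_1$ by $O(\epsilon^2)$, and $\epsilon^4d=(O(\epsilon),S+O(\epsilon^2))$. This proves the formulas for the trial points.

It remains to find $\rho$. The term of $b$ in $t_2$ contributes $-S+o(1)$ to both $\epsilon^4Q$ and the change of $\epsilon^4b$. Here we use $\psi(t)\le\min(1,1/|t|)$, which bounds the change of $\epsilon^4\phi(t_2)$ by $O(\epsilon^4\log(1/\epsilon))$. For bounded $h$ one has $\epsilon^4\phi(t_1)=\max(h,0)^2/2+o(1)$. Up to $o(1)$, the term in $t_1$ therefore contributes as follows.

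| Case | To $\epsilon^4Q$ | To the change of $\epsilon^4b$ |
|---|---|---|
| (a) | $1/(2p^2v_1)\in(0,2)$ | $0$ |
| (b) | $0$ | $(h+S/5)^2/2$ |
| (c) | $-h^2/2$ | $-h^2/2$ |

The assertions on $\rho$ follow. □

Put $D_0=75/2$ and

$$F(t,D)=\frac15-\frac1{D/5-\chi(t)}.$$

Since $\psi(0)=1$, $\psi'(0)=1/2$ and $\psi''(0)=1/4$, we have $\chi(0)=5/2$ and $\chi'(0)=-45/16$. At $(0,D_0)$, this gives $F=0$, $F_t=9/80$ and $F_D=1/125$. The ratio in Lemma 2(b) equals $2/3$ in the limit for $h=-5/2$ and $S=D_0$.

Before choosing $\epsilon$, we fix $0<\delta\le1/100$ so small that, for $|t|\le\delta$ and $|D-D_0|\le\delta$,

$$0\le F_t\le\tfrac18,\qquad \tfrac1{130}\le F_D\le\tfrac1{120},\qquad |\chi(t)-\tfrac52|\le3\delta, \tag{9}$$

and $\underline\rho<1-(h+D/5)^2/(2D)<\overline\rho$ whenever $|h+5/2|\le3\delta$. Below, $|D-D_0|\le\delta$ always holds.

**Lemma 3.** *For $|t_1|\le\delta$ and $w\le-145$, let $P_D$ be the composition of steps (a), (b), (c) of Lemma 2 with $S=2D,D,D$. Then*

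$$P_D(t_1,w)=(F(t_1,D),\,w+4D)+E(t_1,w,D), \tag{10}$$

*where $E$ and its first derivatives are $O(\epsilon^2)$. The image again has $|t_1|\le\delta$. If it has $w\le0$, then Algorithm 1, started with $S=2D$, reaches it in five iterations and again has $S=2D$.*

**Proof.** Formula (10) follows from Lemma 2, and (9) gives $|F|\le\delta/4$. Step (a) is accepted and the radius becomes $4D$. By (6) and (7), the next two trials, with $S=4D$ and $S=2D$, have $h^+>27.4$ and $h^+>12.4$. Both are rejected by (8). Step (b) with $S=D$ is accepted and leaves the radius unchanged. Step (c) is accepted and doubles it. □

The next lemma shows that the cycle can end exactly on the central path. We use the Poincaré–Miranda theorem: two continuous functions on a rectangle have a common zero if one has opposite signs on one pair of opposite sides and the other has opposite signs on the other pair.

**Lemma 4.** *There is $D^*$ with $|D^*-D_0|\le\delta/2$ such that the following holds for all large $W$. Let $Y(\mu,D)=(t_1,w)$ be a $C^1$ map on a rectangle $\mu_-\le\mu\le\mu_+$, $|D-D^*|\le W^{-3}$, with*

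$$|t_1|\le\delta,\qquad |\partial_\mu t_1|\le|\partial_\mu w|,\qquad \partial_\mu w\ne0.$$

*Suppose that $w\le-W-200$ on one of the sides $\mu=\mu_\pm$ and $w\ge-W+200$ on the other. Then there are $N$ and an interior point of the rectangle at which $P_D^NY=(t_1^*,w^*)$. At this point, the $w$-coordinate of $P_D^NY$ has a nonzero $\mu$-derivative.*

**Proof.** Extend $P_D$ to all $w$ by using $E(t_1,\min(w,-145),D)$ in (10). Both components of this error are Lipschitz with a constant $\sigma\le10^{-4}$. Each application of $P_D$ increases $w$ by a number in $[149,151]$. Hence orbits ending near $w^*$ do not use the extension.

(a) We construct a backward orbit. Consider $P_D^N(0,w)$ for $|D-D_0|\le\delta/2$ and $-200N\le w\le0$. Its second coordinate is below $w^*$ on the side $w=-200N$ and above $w^*$ on the side $w=0$. If $D=D_0+\delta/2$ and $t_1\ge0$, the next value of $t_1$ is at least $\delta/260-O(\epsilon^2)>|t_1^*|$. The symmetric statement holds for $D=D_0-\delta/2$. So for every $N\ge1$, some orbit of length $N$ ends at $Z_0=(t_1^*,w^*)$. A diagonal subsequence gives $D^*$ and points $Z_{-i}$ with $P_{D^*}Z_{-i-1}=Z_{-i}$ for all $i\ge0$.

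(b) Choose $N$ so that the $w$-coordinate of $Z_{-N}$ is within $151$ of $-W$. Put $\omega=D-D^*$ and restrict the rectangle to $|\omega|\le2^{-N}$, which is possible for large $W$. Write $(\alpha_i,\beta_i)=P_D^iY-Z_{i-N}$. By the mean value theorem,

$$\alpha_{i+1}=F_t\alpha_i+F_D\omega+e_i,\qquad \beta_{i+1}=\beta_i+4\omega+e_i', \tag{11}$$

where $|e_i|,|e_i'|\le\sigma(|\alpha_i|+|\beta_i|+|\omega|)$.

On one side $\mu=\mu_\pm$ we have $\beta_0\ge1\ge|\alpha_0|$. Since $|\omega|\le0.9^N/100$, induction in (11) gives $\beta_i\ge\max(|\alpha_i|,0.9^i)$ for $i\le N$. Thus $\beta_N>0$ on this side. In the same way, $\beta_N<0$ on the opposite side.

(c) Suppose that $|\omega|=2^{-N}$ and $\beta_N=0$. Let

$$K=\max_{0\le i\le N}4^{i-N}(|\alpha_i|+|\beta_i|+|\omega|).$$

Summing the second equation of (11) backward and the first forward, we obtain

$$|\beta_i|\le4^{N-i}(|\omega|+2\sigma K),\qquad |\alpha_i-\Gamma_i\omega|\le8^{-i}+8\sigma K4^{N-i},$$

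where $0\le\Gamma_i\le1$ and $\Gamma_N\ge1/130$. It follows that $K\le4|\omega|+10\sigma K$, so $K\le5|\omega|$. Therefore

$$|\alpha_N-\Gamma_N\omega|\le8^{-N}+40\sigma|\omega|<|\omega|/130,$$

and $\alpha_N$ has the sign of $\omega$.

(d) By (c) and compactness, $\alpha_N+L\omega|\beta_N|$ has the sign of $\omega$ on both sides $|\omega|=2^{-N}$ if $L$ is large. The Poincaré–Miranda theorem gives a common zero of this function and $\beta_N$. The zero is interior because all sign conditions are strict. Finally, (9) and (10) show that the derivative of $P_D$ preserves the conditions $|\dot t_1|\le|\dot w|$ and $\dot w\ne0$. □

After a barrier update, the method approaches the first constraint by a bisection, whose course is described by binary digits. For an integer $0<M<2^n$, write $M_j=M\bmod2^j$. We call $M$ *admissible* if

$$(2^j-M_j)^2\ge2^{j+1},\qquad \epsilon2^j\le(M_j+1)^4,\qquad 1\le j\le n. \tag{12}$$

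The case $j=1$ shows that an admissible integer is even.

**Lemma 5.** *Let $0<\vartheta<\vartheta'<1$ and $a>0$. For all large $n$:*

*(a) some admissible $M$ satisfies $|M-2^n\vartheta|\le a2^{n/2}$;*

*(b) the interval $[2^n\vartheta,2^n\vartheta']$ contains at least $2^{n-12}(\vartheta'-\vartheta)$ admissible integers.*

**Proof.** (a) Fix a positive integer $L$ with $2^{-L}\le a$, and put $l=\lfloor n/2\rfloor-L$. Let $M$ be the least integer not below $2^n\vartheta$ that is congruent to $\sum_{0<4i<l}16^i$ modulo $2^l$.

For $j\le4$ we have $M_j=0$, and for $5\le j\le l$ we have $2^{j-4}\le M_j\le(8/15)2^j$. So (12) holds for $j\le l$.

For $j>l$ we have $M_j\ge2^{l-4}$ and $2^j-M_j\ge2^{l-2}$. This gives the second inequality of (12), and the first one if $j\le2l-5$. For the remaining $j$, the difference $n-j$ is bounded, and $M/2^j$ approaches $2^{n-j}\vartheta$ from above. Hence $M_j/2^j$ stays away from one, which gives the first inequality.

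(b) Consider only multiples of $2^{10}$. They satisfy (12) for $j\le10$. For $j>10$, count them over a full period $2^j$. The proportion violating the first inequality is at most $2^{(1-j)/2}$. The proportion violating the second is zero if $2^j\le1/\epsilon$, and at most $2^{10-3j/4}$ otherwise. These proportions sum to less than $1/2$. Incomplete periods contribute only $O(2^{n/2})$ further integers. □

Let $\Omega=\{(h,w):h<-2,\ w<100h\}$ and $\ell=D(25+\epsilon^2)^{-1/2}$. Let $T_M$ be the composition of the gradient steps (6) with $S=2^jD$, where $j$ runs downward through the positions of the ones in the binary expansion of $M$. Denote the first coordinate of $T_M$ by $h_M$.

A point is *regular* if it and all its successive images lie in $\Omega$. It is *captured* by $M$ if, in addition, $|h_M+5/2|\le\delta$. A $C^1$ arc $(h_0,w_0)$ in $\Omega$ is *steep* if $\dot h_0\ne0$ and $\gamma/(3\epsilon)\le\dot w_0/\dot h_0\le1/\epsilon$.

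**Lemma 6.** *Let $M$ be admissible and $n\ge4$.*

*(a) At regular points, $h_M=h+\ell M+O(\epsilon^2n)$, $T_M'=I+O(\epsilon^2)$ and $\partial_DT_M=O(2^n)$.*

*(b) Started at a captured point with $S=2^nD$, Algorithm 1 accepts exactly the steps of $T_M$, followed by steps (b) and (c) of Lemma 2. It arrives at an entry point with $|t_1|\le\delta$ and $S=2D$. Meanwhile $S\le2^nD$, and $w$ increases by at most $6|h|+80$.*

*(c) Along the captured part of a steep arc, $\dot h_M=\dot h_0(1+O(\epsilon))$. The entry point satisfies $\dot w=\dot w_0(1+O(\epsilon^2))$ and $|\dot t_1|\le|\dot w|$. If $h_0+\ell M$ takes values below $-n$ and above $n$, then $h_M$ runs through all of $[-5/2-\delta,-5/2+\delta]$ on a captured subarc.*

**Proof.** (a) By (6) and (7), a gradient step from $\Omega$ with $S=2^jD$ satisfies

$$h^+=h+2^j(\ell+O(\epsilon^2/|h|)),\qquad w^+=w+S(1+O(\epsilon^2)). \tag{13}$$

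It decreases $w-100h$. Its Jacobian is $I+O(\epsilon^2S/h^2)$, because $\psi'(t)\le t^{-2}$ for $t<0$. If $h^+<0$, then $S\le6(|h|-|h^+|)$. So each step of $T_M$ changes $h$ by $2^j\ell+O(\epsilon^2)$, and

$$\sum S/h^2\le6\int_2^\infty y^{-2}\,dy=3.$$

All partial products of the Jacobians are therefore $I+O(\epsilon^2)$, and (a) follows.

(b) First consider a step of $T_M$. Since $S\le6|h|$, it is the step chosen by the algorithm, by (7). Its quadratic term in $Q$ is at most one, because each $t_i$ increases by at most $|t_i|$. Along the step, $g=(0,-1)+O(\epsilon)$. Thus $\rho=1+o(1)$, so the step is accepted and the radius is doubled.

Next, consider a point of the orbit at which the steps still to be taken have total radius $mD$. We claim that a trial with $S=2^jD$, $j\ge1$, is rejected if

$$y=2^j-m>0,\qquad y^2\ge2^{j+1},\qquad \epsilon2^j\le2(m+1)^4. \tag{14}$$

At this point $|h|\ge2(m+1)$ and $h=h_M-\ell m+O(\epsilon^2j)$. Also $y\ge2$, $y\ge j$ and $y\ge2^j/(m+1)$. If the trial is a gradient step, (13) gives

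$$h^+\ge\ell y-5/2-\delta-O(\epsilon^2y)\ge6.2\,y,$$

and (8) holds. Otherwise the trial lies on $[d_C,d_N]$. By (5) and (7), both endpoints increase $w$, and both increase $h$ by at least $\epsilon^{-2}h^2/2$. So $h^+\ge\epsilon^{-1}h^2\ge4\epsilon^{-1}(m+1)^2$, and (8) holds again. This proves the claim.

The run starts with $(m,j)=(M,n)$. Condition (12) gives (14) for each pair $(M_j,j)$. It also gives (14) for $(M_j,j+1)$, since $2^{j+1}-M_j\ge2(2^j-M_j)$. Hence the radius is halved until $j$ is the position of the leading digit of $m$. That step is accepted, and the new pair is $(M_j,j+1)$. When $m=0$, the radius is halved down to $D$. Steps (b) and (c) of Lemma 2 then give $t_1=1/5-1/(h_M+D/5)+O(\epsilon^2)$, so $|t_1|\le\delta$. The bound on the increase of $w$ follows from (13).

(c) The derivative estimates follow from (a) and Lemma 2. If $h_0+\ell M\le-n$, induction in (13) shows that the point is regular and $h_M<-3$. If $h_0+\ell M\ge n$, the point is not regular, by (a). Move along the arc from a point of the first kind toward a point of the second kind. Every step increases $h$ by more than $7$ and decreases $w-100h$. So regularity is first lost when $h_M=-2$. Until then $h_M$ is monotone, which gives the subarc. □

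## 4 Arbitrarily slow convergence

From now on $\epsilon$ is fixed, and asymptotic notation refers to $n\to\infty$. The letter $a$ denotes positive constants independent of $n$. Unless stated otherwise, $\underline\mu=\underline g=0$.

**Lemma 7.** *Fix $0<\mu^\circ\le\Delta^\circ\le\overline\Delta$, and put $\Delta'=\min(2\Delta^\circ,\overline\Delta)$. Suppose that iteration $k$ has $\Delta_k=\Delta^\circ$, $\mu_k=\mu$ with $|\mu-\mu^\circ|\le\mu^\circ/10$, and*

$$\|g\|^2=\nu=\frac{\epsilon^4\Delta'}{2^nD}. \tag{15}$$

*For large $n$, the next iteration has barrier parameter $\nu$, radius $S=2^nD$ and coordinates*

$$(h_0,w_0)=\frac\mu\nu\big((h^*,w^*)+O(\nu)\big)\in\Omega,\qquad -\frac{h_0}\ell=2^n\vartheta\frac\mu{\mu^\circ}+O(1), \tag{16}$$

*where $0<\vartheta<1/2$ does not depend on $n$, $\mu$ or $D$. If this point is captured by an admissible integer, then at least $a2^n$ consecutive iterates, starting with $x_k$, satisfy $\|x\|\ge\gamma\mu^\circ/4$.*

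**Proof.** Since $t-t^*=O(\sqrt\nu)$, the step is the Newton step and $\rho\to1$. By (4), $t^+=t^*+O(\nu)$. The new radius is $\Delta'$ and the new parameter is $\nu$. Rescaling gives (16), with

$$\vartheta=\frac{\mu^\circ|t_1^*|\sqrt{25+\epsilon^2}}{\epsilon^2\Delta'}\le11\epsilon.$$

The point lies in $\Omega$ because

$$w^*/h^*=\frac{\gamma}{2\epsilon}(1+O(\epsilon^3)). \tag{17}$$

Section 3 applies: we have $\nu<1/4$, and the radius never exceeds $\Delta'$ in Lemmas 3 and 6.

By Lemma 6(b) and (17), the entry point has $w\le0.9w_0$. Each cycle increases $w$ by at most $151$. So $w\le w_0/2$ for at least $a|w_0|$ iterations, and $|w_0|$ is of order $2^n$. During these iterations, $|u_2c_2(x)|\ge(1-o(1))\gamma\mu/2$. Since $|u_2c_2(x)|\le\sqrt{1+\epsilon^2}\,\|x\|$, the assertion follows. □

To repeat this construction, we keep two free parameters. A *chart* with data $(k,\mu^\circ,\Delta^\circ)$, where $\mu^\circ\le\Delta^\circ$, is a continuous map from a compact neighbourhood of $(\mu^\circ,0)$ to initial data $(x_1,\mu_1)$. The run corresponding to $(\mu,y)$ must satisfy two conditions.

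- At iteration $k$, one has $\mu_k=\mu$, $\Delta_k=\Delta^\circ$ and $t_2=t_2^*+y$. The coordinate $t_1$ is a $C^1$ function of $(\mu,y)$, equal to $t_1^*$ at $(\mu^\circ,0)$.
- In iterations $1,\dots,k$, one has $t_2\le t_2^*/2$.

**Lemma 8.** *For every chart and all large $n$, there is a second chart whose image is contained in that of the first. It has index $k'>k$ and central parameter $O(2^{-n})$. All its runs satisfy $\|x_i\|\ge\gamma\mu^\circ/4$ for $1\le i\le k+a2^n$, where $k+a2^n<k'$.*

**Proof.** (a) Let $G(\mu,y)$ be the gradient at iteration $k$. It is $C^1$ and vanishes at $(\mu^\circ,0)$. Moreover $\partial_yG\ne0$ there, since $t\mapsto g$ has a nonsingular derivative. On a small sector $|\mu-\mu^\circ|\le ay$, the norm $\|G\|$ is therefore comparable to $y$, and $\partial_y\|G\|$ is bounded away from zero. So for $|\mu-\mu^\circ|\le a2^{-n/2}$, equation (15) has a $C^1$ solution $y(\mu,D)$ with

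$$y=O(\sqrt\nu),\qquad \partial_\mu y=O(1),\qquad \partial_Dy=O(\sqrt\nu).$$

The derivative of the Newton map (4) vanishes at $t^*$. Hence the point (16) satisfies

$$\partial_\mu(h_0,w_0)=\nu^{-1}\big((h^*,w^*)+o(1)\big),\qquad \partial_D(h_0,w_0)=O(2^n).$$

By (17), it describes a steep arc for every fixed $D$.

(b) Take $D=D^*$. Along the arc, $-h_0/\ell$ covers an interval with centre $2^n\vartheta$ and length $a2^{n/2}$. By Lemma 5(a), there is an admissible $M$ for which $h_0+\ell M$ takes values below $-n$ and above $n$. Lemma 6(c) gives an interval $[\mu_-,\mu_+]$ of captured points on which $h_M$ runs through $[-5/2-\delta/2,-5/2+\delta/2]$.

The $w$-coordinate of the entry point $Y(\mu,D^*)$ then covers an interval of length at least $\gamma\delta/(4\epsilon)>500$. Let $-W$ be its midpoint, so that $W$ is of order $2^n$. By Lemma 6(a), the $D$-derivatives of $h_M$ and $Y$ are $O(2^n)$ as long as the point is captured. Continuation in $D$ shows that, for $|D-D^*|\le W^{-3}$, all these points remain captured and move by $o(1)$. Thus $Y$ satisfies the hypotheses of Lemma 4.

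(c) Lemma 4 gives parameters $(\mu,D)$ whose run reaches $t=t^*$ at some iteration $k'$. By Lemmas 3 and 6, all nearby parameters produce the same sequence of acceptances and radii. At iteration $k'$ the radius is the constant $2^{1-n}\Delta'=2D\nu/\epsilon^4\ge\nu$.

Consider the map $(\mu,D)\mapsto(\nu,t_2-t_2^*)$, where $t_2$ is taken at iteration $k'$. It is a local $C^1$ diffeomorphism, because $\nu$ depends only on $D$, $\partial_D\nu\ne0$ and $\partial_\mu t_2\ne0$. Its local inverse defines the second chart. The condition $t_2\le t_2^*/2$ persists, since $w\le-30$ strictly between iterations $k$ and $k'$.

For $i\le k$, this condition gives $\|x_i\|\ge\gamma\mu_i/3\ge\gamma\mu^\circ/4$. Lemma 7 gives the bound for the following iterates. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\underline\mu=\underline g=0$, and let $0<\mu^\circ\le\Delta_1$. Let $r_k\to0$ be any positive sequence. Every neighbourhood of $(x(\mu^\circ),\mu^\circ)$ contains initial data for which Algorithm 1, applied to (1), generates an infinite sequence $x_k\to0$ with*

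$$\min_{1\le i\le k}\|x_i\|\ge r_k\quad\text{for infinitely many }k.$$

**Proof.** The initial data $\mu_1=\mu$, $c(x_1)=\mu(t_1^*,t_2^*+y)$ define a chart with $k=1$. We restrict it so that its image lies in the given neighbourhood.

Apply Lemma 8 repeatedly. Given a chart with data $(k,\mu^\circ,\Delta^\circ)$, choose $n$ so large that $r_K\le\gamma\mu^\circ/4$ for $K=k+\lfloor a2^n\rfloor$, and that the central parameter is at least halved. The images of the charts are nested nonempty compact sets, so they have a common point. Its run satisfies the required inequality at every such $K$.

Between the indices of two consecutive charts, $\|x_i\|$ is at most a fixed multiple of the central parameter of the earlier one. Hence $x_k\to0$. □

The initial data in Theorem 1 are special. The next theorem shows that a single long delay is frequent enough to make the mean infinite. Since $\|x(\mu^\circ)\|\ge\gamma\mu^\circ/\sqrt{1+\epsilon^2}$, the accuracy considered is a fixed fraction of the initial error.

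**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\mu^\circ\le\Delta_1$. Let $(x_1,\mu_1)$ be random, with a density bounded away from zero near $(x(\mu^\circ),\mu^\circ)$. Denote by $T$ the first index at which Algorithm 1, applied to (1), stops or has $\|x_T\|<\gamma\mu^\circ/4$. There is $a>0$, independent of the tolerances, such that*

$$\Pr(T>K)\ge a/K\qquad\text{whenever } K\ge1 \text{ and } K\underline\mu\le a.$$

*In particular, $T$ has infinite expectation if $\underline\mu=0$. If $\underline\mu>0$ is small, the worst-case number of iterations is $\Omega(1/\underline\mu)$.*

**Proof.** Use $(t,\mu)$ as coordinates for the initial data. The map $t\mapsto g$ is a diffeomorphism near $t^*$. So the set of $t$ satisfying (15) for some $|D-D_0|\le\delta$ has area at least $a2^{-n}$.

Fix such a $t$, and let $\mu$ range over a small fixed interval around $\mu^\circ$. Then (16) is a steep segment with $|\dot h_0|=O(2^n)$. By Lemma 5(b), at least $a2^n$ admissible integers meet the last hypothesis of Lemma 6(c). Each of them captures an interval of values of $\mu$ with length at least $a2^{-n}$. These intervals are disjoint, because their runs accept different sequences of steps before first reaching $h>0$.

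By Fubini's theorem, the captured initial data have probability at least $a2^{-n}$. By Lemma 7, they have $T\ge a2^n$. A positive $\underline\mu<\nu$ changes none of these iterations. Choosing $2^n$ to be a sufficiently large constant multiple of $K$ proves the inequality. The remaining assertions follow by summing over $K$, and by taking $K$ of order $1/\underline\mu$. □

**Remark 1.** Estimate (28) of [7] guarantees a decrease of order $\underline\mu$ in each successful iteration while the gradients stay away from zero. In our cycle $\|g\|>1/2$, and $B$ decreases by $O(\mu)$. Hence the dependence on $\underline\mu$ in that estimate is sharp, even for a fixed linear program.

## 5 The role of the multipliers

By Lemma 1, the central path violates the $i$-th constraint if $u_i>1$ and satisfies it strictly if $u_i<1$. The following theorem shows that this distinction matters for the speed of the method.

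**Theorem 3.** *Let Assumption 1 hold. Let $c(x)=A^Tx$ with $A$ square and nonsingular, and let $f=-u^Tc$ with all $u_i\ge1$. Suppose that $\|A^{-1}\|\,\|c(x(\mu^\circ))\|<\Delta_1$. For all initial data sufficiently near $(x(\mu^\circ),\mu^\circ)$ with $x_1\ne x(\mu_1)$, Algorithm 1 with $\underline\mu=\underline g=\varepsilon$ terminates in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations as $\varepsilon\to0$.*

**Proof.** The first step is a Newton step with $\rho>\overline\rho$. By (4), it gives $t\ge t^*\ge0$ and $t\ne t^*$. These relations are preserved by Newton steps and by reductions of $\mu$.

From such a point, the Newton step satisfies $0\le c(x^+)\le c(x)$. Its length in the original variables is therefore at most $\|A^{-1}\|\,\|c(x_2)\|<\Delta_1$. It has $\rho\ge1$, since $\phi''$ is increasing and no $t_i$ increases. By induction, the radius never decreases, and all steps are accepted Newton steps.

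Put $e_i=t_i-t_i^*$. Since $0\le\psi(t_i)-u_i\le e_i$, formula (4) gives $e_i^+\le(e_i/(1+e_i))^2$. After $j+2$ steps with the same $\mu$, we thus have $e_i\le4^{-2^j}$, wherever they start. So each value of $\mu$ is used for $O(\log\log(1/\varepsilon))$ iterations. Each update reduces $\mu$ at least by the factor $\tau$ or sets it to $\varepsilon$. Hence there are $O(\log(1/\varepsilon))$ different values. □

Multiplying the objective of (1) by $1/\min(u_1,u_2)$ produces a problem covered by Theorem 3. This factor can be arbitrarily close to one. The bound $u_i\ge1$ in Theorem 3 therefore cannot be replaced by $u_i\ge1-\sigma$ for any $\sigma>0$.

The lower bounds concern the dog-leg implementation under Assumption 1, and they treat $\mu_1$ as part of the initial data. They are asymptotic, so they do not predict the running time at the value $\underline\mu=10^{-6}$ recommended in [7]. We do not know whether convergence on (1) is sublinear for almost all initial data.
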